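# Smallest Orbits and the Limits of Finite Symmetry in MMD Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a finite symmetry group can save in estimating the maximum mean discrepancy (MMD) when the Gaussian bandwidth $s$ may be tuned to the group. On the unit sphere of $\mathbb R^D$, with $D\ge3$ and $s\le1$, no finite orthogonal group reduces the minimax sample complexity by more than a factor $CD^{(1+\log_2D)/2}/s$, whatever its order. When $D$ is a power of two and $s\le1/\log_2D$, the Clifford group of quantum computing, extended by roots of unity, attains this bound up to an absolute constant. The proof rests on an extremal theorem that uses the classification of finite simple groups: every finite subgroup of $U(d)$ has an orbit of $O(d^{(3+\log_2d)/2})$ lines. For $d=2^m$ with $m$ large, the best possible bound is exactly the number of stabilizer states, $2^m\prod_{j=1}^m(2^j+1)$.

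## 1 Introduction

The MMD compares two distributions through their mean embeddings in a reproducing kernel Hilbert space. It is a standard statistic for two-sample testing [3]. If both distributions are invariant under a known group $\Sigma$, one can average the samples over group orbits before computing it [2], and fewer samples may then suffice.

Chen, Katsoulakis, Rey-Bellet and Zhu [1] quantified this saving and found that it depends on the kernel. In their example of planar rotations, the saving stalls when the Gaussian bandwidth $s$ is fixed. It keeps pace with $|\Sigma|$ when $s$ shrinks like $1/|\Sigma|$. They asked how the bandwidth should be chosen to exploit the group fully [1, Section 5].

In dimension $D$ there are natural groups of order $D!$ and more. One might therefore hope for enormous savings from a well-chosen group and bandwidth. We show that, for worst-case distributions on the sphere, the limit is set by the quasi-polynomial function
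$$F(D)=D^{(1+\log_2D)/2}.$$
For $D\ge3$ and $s\le1$, no finite orthogonal group and no estimator can save more than a factor $CF(D)/s$. When $D$ is a power of two and $s\le1/\log_2D$, this is sharp up to the constant (Theorem 2). Along powers of two, the logarithm of the best saving reaches its leading-order plateau at the bandwidth $\sqrt{2\ln2}/\ln D$ (Corollary 3).

The reason is that a narrow kernel sees the smallest orbit of the group rather than its order. Most of our work goes into showing that every finite linear group has a small orbit of lines, and into identifying the extremal group in dimension $2^m$ for large $m$ (Theorem 1).

Section 2 discusses earlier work, and Section 3 sets up the problem and states the results we quote. Section 4 presents the theorems and Section 5 concludes. Complete proofs are in Section 6.

## 2 Related work

**Divergence estimation under symmetry.** The MMD bound of [1, Theorem 5] is an upper bound on the error, under a decay assumption that forces the action to be free. Tahmasebi and Jegelka [4] give upper bounds on manifolds in terms of the invariant part of the kernel's spectrum. Related gains for kernel regression on spheres appear in [5]. Without symmetry, minimax lower bounds for MMD estimation are proved in [6, 7], and our Proposition 1 uses the standard two-point method. Our main lower bound is uniform over all finite orthogonal groups and all bandwidths $s\le1$.

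**Finite linear groups.** Collins's sharp form of Jordan's theorem [8] gives an abelian normal subgroup of index at most $(d+1)!$ for $d\ge71$, and hence an orbit of at most $(d+1)!$ lines. Quasi-polynomial estimates for the orders of primitive groups, apart from scalars and large alternating factors, go back to Weisfeiler [9]. Order estimates cannot give our exponent, because the order of the Clifford group is roughly the fourth power of its smallest orbit. Green [10] and Gorodski, Lange, Lytchak and Mendes [11] use the classification to bound widths of orbits and diameters of quotients. We borrow their scheme of reducing to extraspecial and simple groups. We have not found Theorem 1 in the literature. One auxiliary step compares a large value of a test polynomial with its spherical mean, as in Mendes and Tran [12].

**The Clifford group.** Its invariants are described by self-dual codes [13], and we use the form of this theory due to Gross, Nezami and Walter [14]. Fourth moments of general Clifford orbits are studied in [15]. We need moments whose order grows with the number of qubits. Bounds of the type $|v_T|\le1$ in Lemma 4 occur in work on the Clifford commutant [16]; we include a short proof.

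## 3 Background and motivation

### 3.1 MMD under group symmetry

Let $\mathcal X$ be the unit sphere of $\mathbb R^D$ and let $\Sigma\subset O(D)$ be finite. Write $\mathcal P_\Sigma$ for the set of $\Sigma$-invariant distributions on $\mathcal X$. Let $k$ be a continuous, rotation-invariant, positive definite kernel with Hilbert space $\mathcal H$. Our main example is
$$k_s(x,y)=e^{-\|x-y\|^2/(2s^2)}=e^{-\lambda}e^{\lambda\langle x,y\rangle},\qquad\lambda=s^{-2}.$$
The uniform distribution $\mu_x$ on the orbit of $x$ has mean embedding
$$\psi(x)=|\Sigma|^{-1}\sum_{\sigma\in\Sigma}k(\sigma x,\cdot).$$
For $P,Q\in\mathcal P_\Sigma$ we have $\mathrm{MMD}(P,Q)=\|E_P\psi-E_Q\psi\|_{\mathcal H}$. The estimator $\mathrm{MMD}^\Sigma$ of [1] replaces both expectations by sample means.

### 3.2 The gain in sample complexity

Given $n_1$ independent samples from $P$ and $n_2$ from $Q$, define
$$\mathcal R=\inf_{\widehat M}\sup_{P,Q\in\mathcal P_\Sigma}E\big|\widehat M-\mathrm{MMD}(P,Q)\big|,$$
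where the infimum is over all estimators. Put
$$\Delta(\Sigma,k)=\sup_{P,Q\in\mathcal P_\Sigma}\mathrm{MMD}(P,Q)=\operatorname{diam}\psi(\mathcal X).$$

**Proposition 1.** *For all $n_1,n_2\ge1$,*
$$\tfrac1{26}\Delta(\Sigma,k)\big(n_1^{-1/2}+n_2^{-1/2}\big)\le\mathcal R\le\Delta(\Sigma,k)\big(n_1^{-1/2}+n_2^{-1/2}\big).$$
*The estimator $\mathrm{MMD}^\Sigma$ satisfies the upper bound.*

Up to absolute constants, symmetry therefore multiplies the effective sample size by the **gain**
$$\mathcal G(\Sigma,k)=\frac{\Delta(\{1\},k)^2}{\Delta(\Sigma,k)^2}.$$
For $k_s$ with $s\le1$, the numerator is $2(1-e^{-2\lambda})\in[1,2]$.

As $s\to0$, the continuous functions $\|\psi(x)\|^2$ decrease to $1/|\Sigma x|$. By compactness their maxima tend to $1/o(\Sigma)$, where $o(\Sigma)$ is the size of the smallest orbit on $\mathcal X$. Also $\langle\psi(x),\psi(y)\rangle$ is nonnegative, and it tends to $0$ for distinct orbits. Thus, for $D\ge2$,
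$$o(\Sigma)\le\liminf_{s\to0}\mathcal G(\Sigma,k_s)\le\limsup_{s\to0}\mathcal G(\Sigma,k_s)\le2\,o(\Sigma).\tag{1}$$
This leads us to ask how large a smallest orbit can be.

### 3.3 Further notation and quoted results

The letters $c,C$ denote positive absolute constants that may change between occurrences. A *line* in $\mathbb C^d$ is a one-dimensional complex subspace.

The *Clifford group* $\mathcal C_m\subset U(2^m)$ is the finite group generated by the Hadamard, phase and controlled-NOT gates on $m$ qubits. The group $U(1)\mathcal C_m$ is the normalizer of the Pauli group. The orbit of a coordinate line under $\mathcal C_m$ consists of the *stabilizer states*. There are
$$N_m=2^m\prod_{j=1}^m(2^j+1)$$
of them, and unit vectors $z,z'$ on distinct ones satisfy $|z^*z'|^2\le1/2$ [17]. With $d=2^m$ we have $dF(d)\le N_m\le3dF(d)$.

**Result 1** (classification of finite simple groups; [18], [19], [20, Chapter 5]). *With finitely many exceptions, a nonabelian finite simple group $S$ is alternating or of Lie type over a field $\mathbb F_q$, and has the following properties. Here $d$ is the dimension of any nontrivial irreducible projective complex representation.*

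*(a) If $S=A_n$, then $\operatorname{Aut}S=S_n$ and $d\ge n-1$. Either the representation lifts to a linear one of $A_n$, or $d\ge2^{\lfloor(n-2)/2\rfloor}$.*

*(b) If $S$ is of Lie type, its Schur multiplier has order prime to $q$, and $d\ge(q-1)/2$. In bounded rank, $|\operatorname{Aut}S|\le q^{O(1)}$. If $S$ is classical with natural module of dimension $n$, then $|\operatorname{Out}S|\le q^{O(n)}$.*

*(c) If $S$ is $PSL_n(q)$, $P\Omega_n^\epsilon(q)$, or $PSp_n(q)$ with $q$ even, then $d\ge q^{n-O(1)}$.*

Let $\mathcal L_t$ be the set of $t$-dimensional subspaces $T\subset\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and satisfy $\operatorname{wt}(u)\equiv\operatorname{wt}(v)\pmod4$ for all $(u,v)\in T$. By polarization, each such $T$ is a self-dual code. For $d=2^m$, define an operator on $(\mathbb C^d)^{\otimes t}$ by
$$R(T)=\Big(\sum_{(u,v)\in T}e_ue_v^*\Big)^{\otimes m}.$$
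Let $V$ be the operator of this form for $t=6$ and $T$ the graph of $u\mapsto u+(\sum_iu_i)\mathbf 1$. It is a real unitary involution. It equals $d^{-1}\sum_wP_w^{\otimes6}$, where $P_w$ runs over the $d^2$ Pauli matrices.

**Result 2** ([14, Theorems 4.3, 5.3 and 3.3]). *Let $d=2^m$ and $1\le t\le m+1$.*

*(a) The operators $R(T)$, $T\in\mathcal L_t$, form a basis of the commutant of $\{g^{\otimes t}:g\in\mathcal C_m\}$. Their number is $\prod_{j=0}^{t-2}(2^j+1)$.*

*(b) For a uniformly random stabilizer state $z$,*
$$\sum_{T\in\mathcal L_t}R(T)=d\prod_{j=0}^{t-2}(d+2^j)\;E(zz^*)^{\otimes t}.$$

*(c) If a unit vector $x$ has $|z^*x|^2\le1-\varepsilon^2$ for every stabilizer state $z$, then $0\le\langle x^{\otimes6},Vx^{\otimes6}\rangle\le1-\varepsilon^2/2$.*

## 4 Limits on the gain under group invariance

### 4.1 Smallest orbits of finite linear groups

**Theorem 1 (Smallest orbits).** *Let $G$ be a finite subgroup of $U(d)$.*

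*1) The group $G$ has an orbit of at most $CF(d)$ lines, unless $d=2^m$ and $G$ is conjugate to a subgroup of $U(1)\mathcal C_m$. In that case it has an orbit of at most $N_m$ lines.*

*2) If $G$ consists of real matrices, the bound $CF(d)$ holds without exception. Hence every finite $\Sigma\subset O(D)$ has an orbit of at most $CF(D)$ real subspaces of dimension one or two.*

*3) For all sufficiently large $m$, every orbit of $\mathcal C_m$ on lines has at least $N_m$ elements, and*
$$\max_{G\subset U(2^m)\text{ finite}}\ \min_{\text{lines }L}|GL|=N_m.$$

*Sketch of the proof.* A minimal normal subgroup of $G$ modulo scalars supplies a small orbit of subspaces whose dimension is smaller by a factor $\kappa\ge2$. We pass to the stabilizer of one subspace and repeat. Each step costs at most $CF(\kappa)$, except a step arising from a Pauli group. Because $\log F$ is quadratic in $\log\kappa$, the exception matters only if it is the sole step. For part 3, a vector close to a stabilizer state has an orbit at least as large as that state's. For the remaining vectors, a moment estimate forces a larger orbit.

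**Remark 1.** Part 3 needs some restriction on $m$. The binary icosahedral group has no orbit of fewer than $12$ lines in $\mathbb C^2$, whereas $N_1=6$.

### 4.2 Gaussian kernels

Identify $\mathbb C^{2^m}$ with $\mathbb R^D$, where $D=2^{m+1}$. Let $\Sigma_{m,\ell}\subset O(D)$ be the finite group generated by $\mathcal C_m$ and the scalar $e^{2\pi i/\ell}$.

**Theorem 2 (Largest gain).** *Let $0<s\le1$.*

*1) For every $D\ge3$ and every finite $\Sigma\subset O(D)$,*
$$\mathcal G(\Sigma,k_s)\le C\min\Big\{\frac{F(D)}s,\ D^Ce^{1/s^2}\Big\}.$$
*In particular, $\mathcal R\ge c\sqrt{s/F(D)}\,\big(n_1^{-1/2}+n_2^{-1/2}\big)$.*

*2) For $D=2^{m+1}\ge4$ and every integer $\ell\ge1/s$,*
$$\mathcal G(\Sigma_{m,\ell},k_s)\ge c\min\Big\{\frac{F(D)}s,\ e^{1/s^2}\Big\}.$$

*Sketch of the proof.* Theorem 1 gives an invariant distribution carried by at most $CF(D)$ great circles or antipodal pairs. For narrow kernels, its squared MMD from the uniform distribution is at least $cs/F(D)$. A second distribution handles wider kernels. For part 2, we expand the kernel in a power series and apply the moment estimate for Clifford orbits.

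**Corollary 3 (Choice of bandwidth).** *Let $D\ge4$ be a power of two. Let $\mathcal G^*(D,s)$ be the supremum of $\mathcal G(\Sigma,k_s)$ over finite $\Sigma\subset O(D)$. Then*
$$c\,\frac{F(D)}s\le\mathcal G^*(D,s)\le C\,\frac{F(D)}s\qquad\text{for }s\le\frac1{\log_2D}.$$
*For fixed $a>0$, as $D\to\infty$ through powers of two,*
$$\ln\mathcal G^*\Big(D,\frac a{\ln D}\Big)=\min\Big\{\frac1{a^2},\frac1{2\ln2}\Big\}\ln^2D+O_a(\ln D).$$

Both statements follow from Theorem 2 and the identity $\ln F(D)=\frac{\ln^2D}{2\ln2}+\frac12\ln D$. For the first, $s\le1/\log_2D$ gives $\ln(F(D)/s)\le0.52\lambda+\frac12\ln\lambda\le\lambda$.

**Remark 2 (Other kernels).** The distributions used in part 1 do not depend on $s$, and squared MMD is linear in the kernel. Let $k=\int k_s\,d\tau(s)$, where $\tau$ is a probability measure that charges $(0,1]$. Integrating (8) below gives, for $D\ge3$ and finite $\Sigma$,
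$$\mathcal G(\Sigma,k)\le\frac{CF(D)}{\int_{(0,1]}s\,d\tau(s)}.$$
This covers the Laplace, Matérn and inverse multiquadric kernels.

**Remark 3.** The restriction $D\ge3$ is necessary. On the circle, large cyclic groups make $\Delta(\Sigma,k_s)$ arbitrarily small at fixed $s$.

**Example 1.** The group of signed permutations has order $2^DD!$ and an orbit of $2D$ points. By (1), its limiting gain as $s\to0$ is at most $4D$. The group $\Sigma_{m,m+1}$ has the much smaller order $D^{(2+o(1))\log_2D}$. At $s=1/\log_2D$ its gain is of order $F(D)\log D$, which exceeds every fixed power of $D$.

## 5 Conclusion and future work

On spheres with $D\ge3$ and for bandwidths $s\le1$, the worst-case gain from a finite orthogonal group is at most a constant times the product of two factors. The factor $1/s$ is the effect of rotations observed in [1]. The factor $F(D)$ bounds everything else the group can contribute. Clifford groups achieve both when $D$ is a power of two and $s\le1/\log_2D$.

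We have not determined the sharp bound in other dimensions, or the least $m$ from which Theorem 1(3) holds. Our risk is a supremum over all invariant distributions, and a uniform bound on the densities may allow larger gains.

## 6 Proofs

### 6.1 The minimax risk

*Proof of Proposition 1.* Write $\Delta=\Delta(\Sigma,k)$. The mean of $n$ independent copies of $\psi(X)$ has mean squared error at most $\Delta^2/n$. The triangle inequality gives the upper bound.

For the lower bound, choose $x,y$ with $\|\psi(x)-\psi(y)\|=\Delta$. Let $Q=\mu_y$ and $P_u=u\mu_x+(1-u)\mu_y$, so that $\mathrm{MMD}(P_u,Q)=u\Delta$. Compare $u=\frac12+\delta$ with $u=\frac12$, where $\delta=1/(4\sqrt{n_1})$. The Kullback–Leibler divergence between the two laws of the data is at most $4n_1\delta^2=\frac14$. Their total variation distance is therefore at most $8^{-1/2}$. Le Cam's inequality gives
$$\mathcal R\ge\tfrac12\delta\Delta\big(1-8^{-1/2}\big)\ge\frac\Delta{13\sqrt{n_1}}.$$
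Exchange the roles of $P$ and $Q$ and average the two bounds. ∎

### 6.2 Constructing small orbits

Let a group act on a complex space $W$ of dimension $d$, and let $\kappa\ge2$. A **$(\kappa,N)$-family** is a nonempty invariant set of at most $N$ nonzero subspaces, each of dimension at most $d/\kappa$. We use repeatedly that $F$ is increasing on $[1,\infty)$ and grows faster than any power. With $l_i=\log_2\kappa_i$, it also satisfies
$$\prod_iF(\kappa_i)=2^{-\sum_{i<j}l_il_j}\,F\Big(\prod_i\kappa_i\Big).\tag{2}$$

**Lemma 1.** *Let $S$ be a nonabelian finite simple group and let $S\le H\le\operatorname{Aut}S$. Suppose that $H\subset PU(W)$ and that $S$ is irreducible on $W$. Then $H$ has a $(\kappa,CF(\kappa))$-family for some $\kappa\ge2$.*

*Proof.* **Bounded order or rank.** Suppose that $S$ belongs to a fixed finite list, or is of Lie type and bounded rank. Then $|\operatorname{Aut}S|\le d^C$ by Result 1(b) and $d\ge2$. The orbit of any line works, with $\kappa=d$. It remains to treat $A_n$ and the classical groups of dimension $n$, for $n$ larger than an absolute constant of our choice.

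**Alternating groups.** We take $\kappa=d$ and find an orbit of lines. If the representation is not linear, then $n!\le F(d)$ by Result 1(a), and any line works.

Otherwise $W$ is a constituent of the restriction to $A_n$ of an irreducible $S_n$-module. Let $\pi$ be its Young diagram and $f^\pi$ the number of standard tableaux, so that $d\ge f^\pi/2$. Transposing if necessary, assume that the first row, of length $n-j$, is at least as long as the first column.

By the branching rule, the $S_n$-module has a nonzero vector fixed by $S_{n-j}$. If the restriction has two constituents, a transposition in $S_{n-j}$ exchanges them. In either case $W$ has a nonzero vector fixed by $A_{n-j}$. Its line has an orbit of size at most $2n^j$.

If $j\le\sqrt n$, place $1,\dots,j$ at the start of the first row and choose any $j$ of the other entries for the lower rows. This shows that $f^\pi\ge\binom{n-j}j\ge n^{j/3}$. Hence $2n^j\le16d^3\le CF(d)$.

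For $j>\sqrt n$ we use the bound $f^\pi\ge2^{\lfloor j/3\rfloor}$. To prove it, write $j=|\pi|-\max(\pi_1,\pi_1')$, where $\pi_1'$ is the length of the first column. Deleting a cell lowers this quantity by at most one. A diagram that is neither a row nor a column has two removable corners, possibly after one deletion. These can be removed in either order, and the bound follows by induction. For large $n$ we now have
$$\log_2(2n^j)\le1+2j\log_2j\le\tfrac12(j/3-2)^2\le\log_2F(d).$$

**Classical groups.** Let $B$ be the parabolic subgroup in the table below, and let $A$ be the center of its unipotent radical. A Levi factor of $B$ contains a quasisimple group $K$, listed up to its center. In every row $K$ acts nontrivially on $A$.

| $S$ | $B$ stabilizes | $A$ | $K$ | $a$ | $b$ |
|---|---|---|---|---|---|
| $PSL_n(q)$ | a point | $\mathbb F_q^{n-1}$ | $SL_{n-1}(q)$ | $0$ | $1$ |
| $P\Omega_n^\epsilon(q)$, with $q$ odd if $n$ is odd | a singular point | $\mathbb F_q^{n-2}$ | $\Omega_{n-2}^\epsilon(q)$ | $0$ | $1$ |
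| $PSp_n(q)$, $q$ even | a point | $\mathbb F_q^{n-1}$ | $Sp_{n-2}(q)$ | $0$ | $1$ |
| $PSp_n(q)$, $q$ odd | a maximal isotropic subspace | symmetric matrices | $SL_{n/2}(q)$ | $1/8$ | $1/2$ |
| $PSU_n(q)$ | a maximal isotropic subspace | Hermitian matrices | $SL_{\lfloor n/2\rfloor}(q^2)$ | $1/4$ | $1$ |

In the first three rows $[S:B]\le q^n$. In the last two, $[S:B]$ is at most $\prod_{1\le i\le n/2}(q^i+1)$ and $\prod_{1\le i\le n/2}(q^{2i+1}+1)$, respectively. Thus
$$[H:B]\le q^{an^2+O(n)}.$$
A nontrivial permutation representation contains a nontrivial irreducible one. By Result 1(c), every nontrivial orbit of $K$ therefore has size at least $q^{bn-O(1)}$.

The Schur multiplier of $S$ has order prime to $q$, so $A$ lifts to an abelian group of unitaries. The group $B$ permutes its joint eigenspaces. Some eigenspace is moved by $K$, since otherwise $K$ would centralize $A$. Let $\kappa$ be the size of the $B$-orbit of that eigenspace. Then $\kappa\ge q^{bn-O(1)}$.

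These $\kappa$ eigenspaces are orthogonal, so each has dimension at most $d/\kappa$. Their $H$-orbit has at most $[H:B]\kappa$ members. Finally,
$$\log_q\frac{F(\kappa)}\kappa\ge\tfrac12\big(bn-O(1)\big)^2\log_2q.$$
In every row, $\frac12b^2\log_2q-a$ is bounded below by a positive constant; in the fourth row this uses $q\ge3$. Hence $[H:B]\kappa\le F(\kappa)$ for large $n$, uniformly in $q$. ∎

**Lemma 2.** *Let $G\subset U(W)$ be finite, with $d=\dim W\ge2$. At least one of the following holds.*

*(a) The group $G$ has a $(\kappa,CF(\kappa))$-family for some $\kappa\ge2$.*

*(b) For some $m\ge1$, it has a $(2^m,N_m)$-family whose members have dimension exactly $d/2^m$. If $d=2^m$, then $G$ is conjugate to a subgroup of $U(1)\mathcal C_m$. If $d=2^m$ and $G$ consists of real matrices, then (a) holds too.*

*Proof.* Let $Z$ be the group of scalars in $G$. If $G=Z$, take a single line. If some normal subgroup has more than one isotypic component, take the orbit of a component of least dimension. If this orbit has $N$ members, it satisfies (a) with $\kappa=\max(2,N)$.

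We may now assume that every normal subgroup acts isotypically. In particular, abelian normal subgroups are scalar. Let $M/Z$ be a minimal normal subgroup of $G/Z$. The center of $M$ is then $Z$.

**Case 1: $M/Z$ is an elementary abelian $p$-group.** The commutator is a nondegenerate alternating form on $M/Z$, so $M/Z\cong\mathbb F_p^{2m}$. Every element of $M\setminus Z$ is conjugate to a nontrivial scalar multiple of itself, and hence has trace zero. The preimage of a Lagrangian subspace is abelian. By orthogonality of characters, it has $p^m$ joint eigenspaces, each of dimension $d/p^m$.

There are $\prod_{j=1}^m(p^j+1)$ Lagrangian subspaces. Taking all their eigenspaces gives a family with
$$\kappa=p^m,\qquad N=p^m\prod_{j=1}^m(p^j+1)\le3p^{m(m+3)/2}.$$
Since $F(\kappa)=p^{m(1+m\log_2p)/2}$, we have $N\le3F(\kappa)$ whenever $m(\log_2p-1)\ge2$. For odd $p$ this leaves only finitely many pairs $(p,m)$, so (a) holds.

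For $p=2$ we obtain the family in (b). Suppose that $d=2^m$. Lifts of a symplectic basis, rescaled to be involutions, satisfy the Pauli relations. Thus $U(1)M$ is conjugate to the Pauli group extended by scalars, and $G$ is conjugate into $U(1)\mathcal C_m$.

If $G$ is also real, then $Z=\{\pm1\}$ and $M$ is extraspecial. Its faithful irreducible representation is real, so the $G$-invariant quadratic form $u\mapsto u^2$ is of plus type. Use only the $\prod_{j=0}^{m-1}(2^j+1)$ totally singular Lagrangians. The family then has at most $5\cdot2^{m(m+1)/2}=5F(2^m)$ members, which gives (a).

**Case 2: $M/Z=S_1\times\dots\times S_r$**, where $G$ permutes the nonabelian simple factors transitively. The preimages $M_i$ commute with one another, because the commutator defines a homomorphism in each variable from a perfect group to $Z$.

Since $M$ is isotypic, its linear span is a full matrix algebra. The center of the span of $M_i$ is central in that algebra, so each span is itself a full matrix algebra. Consequently
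$$W=W_0\otimes W_1\otimes\dots\otimes W_r,\qquad\operatorname{span}M_i=\operatorname{End}(W_i)\quad(1\le i\le r).$$

The normalizer of $M_1$ in $G$ acts on $\operatorname{End}(W_1)$ through a group $H\subset PU(W_1)$ in which $S_1$ is normal. An element centralizing $S_1$ acts on $M_1$ through a homomorphism $S_1\to Z$, and so acts trivially. Thus $S_1\le H\le\operatorname{Aut}S_1$. Lemma 1 gives a $(\kappa_1,CF(\kappa_1))$-family in $W_1$.

Regard this family as a set of projections in $\operatorname{End}(W_1)$. By $H$-invariance, conjugation by $G$ transports it to a well-defined set in each $\operatorname{End}(W_i)$. The products of one projection from each set form a $G$-invariant family with $\kappa=\kappa_1^r$. By (2), its size is at most $C^r2^{-\binom r2}F(\kappa)$. The coefficient is bounded in $r$, so (a) holds. ∎

*Proof of Theorem 1, parts 1 and 2.* The case $d=1$ is trivial. Otherwise apply Lemma 2, choose a member of the family, and restrict its stabilizer to that member. Repeat until a line is reached. If this takes $r$ steps with parameters $\kappa_1,\dots,\kappa_r$, then $\prod_i\kappa_i\le d$. The final line has an orbit of size at most $\prod_iC\kappa_iF(\kappa_i)$.

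Put $l_i=\log_2\kappa_i\ge1$ and $l=\sum_il_i$. If $r\ge2$, then
$$\sum_{i<j}l_il_j\ge l_1(l-l_1)+\binom{r-1}2\ge l-1+\binom{r-1}2.$$
By (2), the orbit has size at most $2C^r2^{-\binom{r-1}2}F(d)$. The coefficient is again bounded in $r$.

If $r=1$, alternative (a) gives the bound $CF(d)$. In alternative (b) the members are lines, so $d=2^m$. The remaining assertions of (b) then give part 1 and the statement about real matrices.

Finally, let $\Sigma\subset O(D)$ act on $\mathbb C^D$. The map $\mathbb Cw\mapsto\operatorname{span}_{\mathbb R}(\operatorname{Re}w,\operatorname{Im}w)$ is well defined and equivariant. This completes part 2. ∎

For wide kernels we need a smaller orbit, but its members may have large dimension.

**Lemma 3.** *For $D\ge3$, every finite $\Sigma\subset O(D)$ has an orbit of at most $D^C$ nonzero proper subspaces of $\mathbb R^D$.*

*Proof.* We first show that every finite $G\subset U(W)$ with $d\ge2$ has a $(2,d^C)$-family. The families in the first paragraph of the proof of Lemma 2 have at most $d$ members. In Cases 1 and 2, it suffices to find a nontrivial $u\in M/Z$ with at most $d^C$ conjugates. Their eigenspaces of dimension at most $d/2$ then form the required family.

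In Case 1, $|M/Z|\le d^2$. In Case 2, $r\le d$, so we need an element of $S_1$ with at most $d^C$ images under $\operatorname{Aut}S_1$. In bounded order or rank any nontrivial element works. In $A_n$ take a $3$-cycle. In a classical group of large dimension $n$, take a long root element. It differs from the identity by a matrix of rank at most two, so it has $q^{O(n)}$ images. The proof of Lemma 1 shows that $d\ge q^{n/3}$.

Now apply this construction to $\mathbb C^D$, and once more to the stabilizer of a member unless that member is a line. We obtain an orbit of at most $D^C$ subspaces of complex dimension at most $\max(1,D/4)$. Their real parts are nonzero and have dimension at most $\max(2,D/2)<D$. ∎

### 6.3 Orbits of the Clifford group

Let $d=2^m$. For a unit vector $x\in\mathbb C^d$ and uniformly random $g\in\mathcal C_m$, put
$$\Phi_t(x)=E|x^*gx|^{2t},\qquad\varphi_t=2^{(t-1)(t-2)/2}d^{-t}.$$
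The moment $\Phi_t(x)$ is nonincreasing in $t$. Direct calculation gives $\varphi_m=4/F(2d)$ and $N_m\varphi_m\le6$.

**Lemma 4.** *For $0\le t\le m$ and every unit vector $x$, we have $\Phi_t(x)\le15\varphi_t$. Moreover, $\Phi_m(x)=o(\varphi_m)$ as $m\to\infty$, uniformly over those $x$ with $|z^*x|^2\le0.9$ for every stabilizer state $z$.*

*Proof.* The case $t=0$ is trivial. For $t\ge1$, put $v_T=\langle x^{\otimes t},R(T)x^{\otimes t}\rangle$.

The Hilbert–Schmidt Gram matrix of the operators $R(T)$ has nonnegative entries $|T\cap T'|^m$ and diagonal $d^t$. For a stabilizer state $z$, we have $\langle z^{\otimes t},R(T)z^{\otimes t}\rangle=1$: this is clear for $z=e_0$, and it follows for the others from Result 2(a). By Result 2(b), every row of the Gram matrix therefore has sum
$$d^t\prod_{j=0}^{t-2}\big(1+2^{j-m}\big)\le e^{1/2}d^t<\tfrac53d^t.$$
Gershgorin's theorem shows that its least eigenvalue is at least $d^t/3$.

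The number $\Phi_t(x)$ is the squared norm of the orthogonal projection of $(xx^*)^{\otimes t}$ onto the commutant. Since $|\mathcal L_t|\le5\cdot2^{(t-1)(t-2)/2}$, we obtain
$$\Phi_t(x)\le3d^{-t}\sum_T|v_T|^2\le15\varphi_t\,E_T|v_T|^2,\tag{3}$$
where $T$ is uniform in $\mathcal L_t$.

In coordinates, with $c=(c_1,\dots,c_{2t})$ and $c_i\in\mathbb F_2^m$,
$$v_T=\sum_{c\in T\otimes\mathbb F_2^m}\overline{x(c_1)}\cdots\overline{x(c_t)}\,x(c_{t+1})\cdots x(c_{2t}).$$
Let $I$ be an information set of $T$, meaning that the restriction $T\to\mathbb F_2^I$ is bijective. The complement of $I$ is an information set of $T^\perp=T$. For arbitrary tensors $\xi,\eta$, Cauchy–Schwarz now gives
$$\Big|\sum_c\xi(c_I)\eta(c_{I^c})\Big|\le\|\xi\|\,\|\eta\|.\tag{4}$$
In particular $|v_T|\le1$, which proves the first assertion.

For the second, take $t=m$ and $h=\lfloor m^{1/3}\rfloor$, with $m$ large. Let $y=x\otimes\bar x$, a vector on $2m$ qubits. Write $R'(T)$ and $V'$ for the corresponding operators. Since $R(T)$ is real,
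$$|v_T|^2=\langle y^{\otimes t},R'(T)y^{\otimes t}\rangle.$$
The operator $\Pi=(1+V')/2$ is an orthogonal projection. Result 2(c) gives $\|\Pi y^{\otimes6}\|^2\le(1+0.95^2)/2<0.98^2$.

The map defining $V'$ preserves weight modulo $4$ and fixes the all-ones vector. Left multiplication by $V'$ on any six tensor factors therefore permutes the operators $R'(T)$. Hence
$$E_T|v_T|^2=E_T\big\langle(\Pi y^{\otimes6})^{\otimes h}\otimes y^{\otimes(t-6h)},\,R'(T)y^{\otimes t}\big\rangle.$$
Each term on the right is an average of numbers $|v_{T'}|^2$, so it is at most $1$. If the first $6h$ coordinate functionals are linearly independent on $T$, they extend to an information set. In that case (4), applied on $2m$ qubits, bounds the term by $0.98^h$.

It remains to bound the probability of dependence. The linear relations among a set $J$ of coordinates are the words of $T^\perp=T$ supported in $J$. They form a self-orthogonal code, so $J$ has rank at least $|J|/2$. Thus the span of $i$ coordinates contains at most $i$ other coordinates.

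The set $\mathcal L_t$ is invariant under permutations of the first $t$ coordinates. We may therefore replace the first $6h$ coordinates by $6h$ drawn at random, without replacement, from those $t$. They are dependent with probability at most $36h^2/(t-6h)$. It follows that
$$E_T|v_T|^2\le0.98^h+\frac{36h^2}{m-6h}\longrightarrow0,$$
and (3) completes the proof. ∎

*Proof of Theorem 1, part 3.* Suppose that $|z^*x|^2>0.9$ for some stabilizer state $z$. Distinct stabilizer states make an angle of at least $\pi/4$, and $0.9>\cos^2(\pi/8)$, so this state is unique. Every element fixing $\mathbb Cx$ must fix it. The orbit of $\mathbb Cx$ therefore has at least $N_m$ members.

For any other $x$, the orbit has at least $1/\Phi_m(x)$ members, because $|x^*gx|=1$ on the stabilizer of $\mathbb Cx$. By Lemma 4 and $N_m\varphi_m\le6$, this exceeds $N_m$ for large $m$. The matching bound for all groups follows from part 1, since $CF(2^m)\le N_m$ for large $m$. ∎

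### 6.4 Gaussian kernels

Throughout, $\lambda=s^{-2}\ge1$.

*Proof of Theorem 2, part 1.* Let $\omega$ be the uniform distribution on $\mathcal X$, which belongs to $\mathcal P_\Sigma$. For a distribution $\mu$, put $\mathcal E_t(\mu)=\big\|\int x^{\otimes t}\,d(\mu-\omega)\big\|^2$. Expanding the kernel gives
$$\mathrm{MMD}(\mu,\omega)^2=\sum_{t\ge0}e^{-\lambda}\frac{\lambda^t}{t!}\,\mathcal E_t(\mu),\tag{5}$$
and every term is nonnegative. For even $t$, rotation invariance of $\omega$ gives
$$\mathcal E_t(\mu)=\iint\langle x,y\rangle^t\,d\mu\,d\mu-\beta_t(D),\qquad\beta_t(D)=\prod_{i=0}^{t/2-1}\frac{2i+1}{D+2i}.$$

**Narrow kernels.** Take the orbit from Theorem 1(2), with at most $C_1F(D)$ members. Let $\mu$ be the equal mixture of the uniform distributions on their unit spheres. Two independent draws select the same subspace with probability at least $1/(C_1F(D))$. Since $\beta_t(1)\ge\beta_t(2)$, for even $t\ge2$ we have
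$$\mathcal E_t(\mu)\ge\frac{\beta_t(2)}{C_1F(D)}-\beta_t(D),\qquad\beta_t(2)=2^{-t}\binom t{t/2}\ge\frac1{\sqrt{2t}}.$$

For $D\ge3$, the ratio $\beta_t(D)/\beta_t(2)=\prod_{i<t/2}\frac{2+2i}{D+2i}$ decreases to zero and is at most $(t/D)^{t/2}$. Let $t_0$ be the least even $t\ge2$ for which it is at most $1/(2C_1F(D))$. For large $D$ the choice $t=2\lceil2\log_2D\rceil$ qualifies, so $t_0\le C\ln D$ for all $D\ge3$. For even $t\ge t_0$ we get $\mathcal E_t(\mu)\ge c/(F(D)\sqrt t)$.

Put $\lambda_0=\max(2t_0,16)$ and suppose that $\lambda\ge\lambda_0$. A Poisson variable with mean $\lambda$ is even with probability at least $1/2$. By Chebyshev's inequality, it lies outside $[\lambda/2,3\lambda/2]$ with probability at most $1/4$. Thus (5) gives
$$\mathrm{MMD}(\mu,\omega)^2\ge\frac{cs}{F(D)}\qquad(\lambda\ge\lambda_0).\tag{6}$$

**Wide kernels.** Take a subspace from Lemma 3, with an orbit of size at most $D^{C_2}$. Let $Y$ be the traceless part of its orthogonal projection, scaled to have operator norm $1$. Choose a unit eigenvector $x_0$ of eigenvalue $\pm1$ and put $\mu'=\mu_{x_0}$.

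Fix an even integer $j\ge2C_2+2$. The stabilizer of the subspace contributes
$$\int\langle Yx,x\rangle^j\,d\mu'\ge D^{-C_2}.$$
The function $\langle Yx,x\rangle$ is $2$-Lipschitz on the sphere and has $\omega$-mean zero. By concentration on the sphere, its $j$th moment under $\omega$ is at most $(Cj/D)^{j/2}$. This is at most $\frac12D^{-C_2}$ once $D\ge D_0$, for an absolute constant $D_0$.

Now $\langle Yx,x\rangle^j=\langle Y^{\otimes j},x^{\otimes2j}\rangle$, and the squared Hilbert–Schmidt norm of $Y^{\otimes j}$ is at most $D^j$. Cauchy–Schwarz gives $\mathcal E_{2j}(\mu')\ge\frac14D^{-2C_2-j}$. By (5),
$$\mathrm{MMD}(\mu',\omega)^2\ge D^{-C}e^{-\lambda}\qquad(D\ge D_0,\ \lambda\ge1).\tag{7}$$

**Combining the bounds.** If $\lambda\le\lambda_0=O(\ln D)$, the right side of (7) is at least a fixed negative power of $D$. After enlarging $D_0$, it is therefore at least $1/F(D)$.

For $3\le D<D_0$, both $t_0$ and $\lambda_0$ are bounded. The term $t=t_0$ of (5) then extends (6) to all $\lambda\ge1$. In these dimensions we take $\mu'=\mu$ and use $s\ge e^{-\lambda}$. In all cases,
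$$\mathrm{MMD}(\mu,\omega)^2+\mathrm{MMD}(\mu',\omega)^2\ge c\max\Big\{\frac s{F(D)},\ D^{-C}e^{-\lambda}\Big\}.\tag{8}$$
The left side is at most $2\Delta(\Sigma,k_s)^2$. This bounds the gain, and Proposition 1 bounds the risk. ∎

*Proof of Theorem 2, part 2.* Let $d=2^m$ and $D=2d$. We use the Bessel function
$$I_0(u)=\frac1{2\pi}\int_0^{2\pi}e^{u\cos\theta}\,d\theta=\sum_{t\ge0}\frac{(u/2)^{2t}}{(t!)^2},$$
which is within absolute constant factors of $e^u/\sqrt{1+u}$ for $u\ge0$.

The integrand has total variation at most $2e^u$. Its average over any $\ell$ equally spaced angles is therefore at most $I_0(u)+2e^u/\ell$. For $u\le\lambda$ and $\ell\ge\sqrt\lambda$, this is at most $CI_0(u)$. Averaging first over the $\ell$th roots of unity and then over $\mathcal C_m$ gives
$$\|\psi(x)\|^2\le Ce^{-\lambda}E\,I_0\big(\lambda|x^*gx|\big)=C\sum_{t\ge0}w_t\Phi_t(x),\qquad w_t=e^{-\lambda}\frac{(\lambda/2)^{2t}}{(t!)^2}.$$
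We have $\sum_tw_t=e^{-\lambda}I_0(\lambda)\le Cs$. By Lemma 4 and the monotonicity of $\Phi_t$, the terms with $t\ge m$ contribute at most $Cs/F(D)$.

For $t\le m$ the terms are at most $15a_t$, where $a_t=w_t\varphi_t$. For $t\ge2$,
$$\frac{a_{t+2}a_t}{a_{t+1}^2}=\frac{2(t+1)^2}{(t+2)^2}\ge\frac98.$$
Hence $\ln a_t+\frac12(t-2)(m-t)\ln\frac98$ is convex on $2\le t\le m$. On that range,
$$a_t\le(9/8)^{-(t-2)(m-t)/2}\max(a_2,a_m).$$
These terms sum to at most $C(a_2+a_m)$, and $a_m\le Cs/F(D)$.

It remains to bound $a_0+a_1+a_2$, which is at most $2e^{-\lambda}(1+\lambda^2/d)^2$. If $\lambda^2\le d$, this is at most $8e^{-\lambda}$. Otherwise $F(D)\le F(2\lambda^2)$, and the sum is at most $Cs/F(D)$ because $\lambda^{9/2}F(2\lambda^2)e^{-\lambda}$ is bounded on $[1,\infty)$. We conclude that
$$\Delta(\Sigma_{m,\ell},k_s)^2\le4\sup_x\|\psi(x)\|^2\le C\Big(e^{-\lambda}+\frac s{F(D)}\Big),$$
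which gives the stated lower bound on the gain. ∎
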